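# The limits of stable initialization with uniform phases

Claude

*Autonomous unpublished manuscript*

## Abstract

A sine network whose biases are independent uniform phases can preserve gradients exactly in mean square, at any width $N$ and depth $L$. We determine how much of this guarantee can hold for a typical draw. We allow any joint distribution of the weights that is independent of the phases and preserves the mean square. As $N\to\infty$, the squared gradient in a fixed direction must then decay with depth at an exponential rate of at least $(3-o(1))/(4N)$ per layer. Haar orthogonal weights attain this rate, whereas Gaussian weights give $(7+o(1))/(4N)$. The same orthogonal weights are optimal, to leading order in the width, for $k$-dimensional volumes simultaneously for all $k\le N$. Weights that adapt to earlier phases, under a conditional second-moment constraint, can reach $(1+o(1))/(4N)$ at one chosen input and direction, and no less. The key fact is that four uniform-phase layers force a kurtosis of at least three, whatever the weights between them.

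## 1 Introduction

An initialization should let gradients pass through a deep network without exploding or vanishing. Most analyses verify this on average over the random parameters. Training, however, starts from a single draw, and when the depth $L$ is comparable to the width $N$, a typical draw can be far from the average (Hanin & Nica, 2020).

We study the hidden layers of a **sine network**,

$$z_\ell=W_\ell x_{\ell-1}+b_\ell,\qquad x_\ell=\sin z_\ell\in\mathbb R^N,\qquad \ell=1,\dots,L,$$

whose biases are independent and uniform on $[0,2\pi]^N$. At a fixed input $x_0$, the Jacobian is

$$J=\operatorname{diag}(\cos z_L)W_L\cdots\operatorname{diag}(\cos z_1)W_1 .$$

**Average gradients.** Kuang, Chickering & Lin (2026), henceforth KCL26, introduced this uniform-phase initialization with independent $\mathcal N(0,2/N)$ weights. Their Theorem 1 gives

$$\mathbb E J^\top J=\mathbb E JJ^\top=I \tag{1}$$

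at every width, depth and input, and likewise between any two layers. They also observe numerically that the singular values spread with depth, which (1) does not control (KCL26, Appendix A.4). We ask how much a better choice of weights could help.

**Typical gradients.** A *frame* is a matrix $V\in\mathbb R^{N\times k}$ with $V^\top V=I$. The **gain** on a fixed frame is

$$G=\det(V^\top J^\top JV)^{1/k}.$$

For $k=1$ it is $|Jv|^2$. An initialization has **rate** $r$ if $L^{-1}\log G\to-r$ almost surely. Rates are usually found in three steps:

1. Choose independent, rotationally invariant weights.
2. Use the invariance to write $\log G$ as a sum of independent increments.
3. Compute the mean of one increment.

This procedure evaluates one ensemble at a time. It cannot exclude a better design built from Hadamard matrices, sparse matrices, unequal neuron scales, or weights coordinated across layers. There is real room for such a design: a layer costs three times less when the incoming tangent vector has coordinates of equal magnitude than when its direction is uniformly random.

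### 1.1 Summary of our method

Uniform phases make it possible to optimize over all weights at once, because the law of the activation slopes does not depend on the weights.

**Definition 1.** The weights are *oblivious* if $(W_1,\dots,W_L)$ is independent of $(b_1,\dots,b_L)$. They are *stable* if $\mathbb EJ^\top J=I$.

Oblivious weights may be deterministic, tied, singular, or dependent across layers. We show that they cannot keep a tangent vector flat, for the following reason (Lemma 2):

> Let $P$ be a form that is linear in the activation slopes of each of four layers, with any fixed coefficients.
>
> Then $\mathbb EP^4\ge3(\mathbb EP^2)^2$.

The Gaussian value of the kurtosis is thus an exact lower bound, even when no Central Limit Theorem applies. To state the consequence, put

$$\gamma(\alpha)=\frac1\alpha\int_0^\alpha\log\frac{2-a}{2-2a}\,da,\qquad \Gamma_{N,k}=\Big(1+\frac2k\Big)\gamma\Big(\frac kN\Big).$$

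We have $\gamma(\alpha)\ge\alpha/4$, and $\gamma(\alpha)\sim\alpha/4$ as $\alpha\to0$. By Theorem 1 and Markov's inequality, for $\varepsilon\in(0,1)$, $N\ge N_0(\varepsilon)$, $L\ge4$ and every $k\le N$, all stable oblivious weights satisfy

$$\Pr\big[\log G\ge-(1-\varepsilon)(L-4)\Gamma_{N,k}+u\big]\le e^{-\varepsilon^2u/64}\qquad(u>0). \tag{2}$$

### 1.2 Contributions

We prove (2) and show that Haar orthogonal weights attain the rate $(1+o(1))\Gamma_{N,k}$, uniformly in $k$ (Theorem 2). In wide networks, therefore, stable oblivious weights can improve the rate of KCL26 by a factor of exactly $7/3$ for one direction, and by at most $3$ for any number of directions.

We also find the best rate for weights that adapt to earlier phases under a conditional second-moment constraint (Theorem 3). The table gives the rates to leading order as $N\to\infty$.

| Weights | $k=1$ | fixed $k$ | $k/N\to\alpha>0$ |
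|---|---|---|---|
| Gaussian (KCL26) | $\frac7{4N}$ | $\frac{3k+4}{4N}$ | $\gamma(\alpha)+\frac1\alpha\int_0^\alpha\log\frac1{1-a}\,da$ |
| Best stable oblivious | $\frac3{4N}$ | $\frac{k+2}{4N}$ | $\gamma(\alpha)$ |
| Best adaptive, at one input and frame | $\frac1{4N}$ | $\frac k{4N}$ | $\gamma(\alpha)$ |

### 1.3 Related work

**Rates for particular ensembles.** The three-step procedure goes back to Newman (1986). Hanin & Nica (2020) prove log-normality of gradients in ReLU networks with independent weights. Kogler, Schwarz & Kittle (2026) compute Lyapunov exponents of Leaky ReLU networks with Gaussian and Haar weights. Caesar (2026) derives the drift to order $1/N$ for general activations and the same two ensembles. The values $7/4$ and $3/4$ are instances of such calculations. Our contribution is the matching bound over all oblivious weights.

**Optimality of orthogonal weights.** Orthogonal initialization is due to Saxe, McClelland & Ganguli (2014). The closest optimality result we know is that of Pennington, Schoenholz & Ganguli (2018). At infinite width, assuming that weights and slopes are free, they show that orthogonal weights minimize the variance of the Jacobian spectrum. We assume no freeness and allow any depth at finite width. The factor $1+2/k$ is invisible in the limiting spectrum.

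**Tools.** Nourdin, Peccati, Poly & Simone (2016) show that homogeneous sums inherit a nonnegative fourth cumulant from their variables. This fails for random signs (Döbler & Krokowski, 2019), and our variables have kurtosis only $3/2$. The function $\gamma$ is the value predicted by free probability (Kargin, 2008). The idea that free spectra should be extremal among frames appears, for random erasures, in Haikin, Gavish, Mixon & Zamir (2021). Our auxiliary Lemma 5 is in that spirit and uses the standard leave-one-out identities of random matrix theory.

## 2 Theory of the lower bound for oblivious weights

Given all the weights and $b_1,\dots,b_{\ell-1}$, the vector $z_\ell$ is uniform modulo $2\pi$. This is the observation behind Lemma 1 of KCL26. Hence, conditionally on oblivious weights, the **gates** $\Xi_\ell=\sqrt2\operatorname{diag}(\cos z_\ell)$ have jointly independent diagonal entries. Each is distributed as $\xi=\sqrt2\cos\phi$ with $\phi$ uniform.

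The variable $\xi$ is symmetric, with $\mathbb E\xi^2=1$ and $\mathbb E\xi^4=3/2$. The variable $\eta=\xi^2-1$ has the law of $\cos\phi$. We write $\Xi$ for a fresh gate, $\xi_j$ for its entries, and $\eta_j=\xi_j^2-1$. We also write $\|\cdot\|$ for the operator norm and $D(X)=\det(X^\top X)$.

We first remove the freedom to scale neurons unequally.

**Lemma 1 (Reduction to unit columns).** *Let $K=M_{L+1}\Xi_LM_L\cdots\Xi_1M_1$, where $M_1\in\mathbb R^{N\times k}$ and $M_2,\dots,M_{L+1}\in\mathbb R^{N\times N}$ are deterministic. There are a deterministic $X_1$ and deterministic matrices $U_\ell$ with unit columns such that $X_{\ell+1}=U_\ell\Xi_\ell X_\ell$ gives $X_{L+1}=K$.*

*Moreover, for any deterministic $X$, any deterministic $U$ with unit columns, and $\theta\in(0,1)$,*

$$\mathbb E(U\Xi X)^\top(U\Xi X)=X^\top X,\qquad \mathbb ED(U\Xi X)^\theta\le\mathbb ED(\Xi X)^\theta\le D(X)^\theta. \tag{3}$$

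*Proof.* Set $\Lambda_{L+1}=I$. For $\ell=L,\dots,1$, factor $\Lambda_{\ell+1}M_{\ell+1}=U_\ell\Lambda_\ell$, where $\Lambda_\ell$ is the diagonal matrix of column norms. Where a column vanishes, put any unit vector in $U_\ell$. Since diagonal matrices commute, $X_1=\Lambda_1M_1$ works.

The identity in (3) holds because $U^\top U$ has unit diagonal. For the inequalities, write $\Xi=S|\Xi|$, where $S$ is diagonal with independent signs $s_j$, and let $Y=|\Xi|X$. By Cauchy–Binet, with $T,T'$ ranging over $k$-sets of rows,

$$D(USY)=\sum_{T,T'}\det Y_T\,\det Y_{T'}\,\det(U^\top U)_{T,T'}\prod_{j\in T}s_j\prod_{j\in T'}s_j .$$

Averaging over the signs leaves only $T=T'$. Hadamard's inequality gives $\det(U^\top U)_{T,T}\le1$, so the average is at most $D(Y)=D(\Xi X)$. Cauchy–Binet also gives $\mathbb ED(\Xi X)=D(X)$. Apply Jensen's inequality to each average. ∎

**Lemma 2 (Four layers force Gaussian kurtosis).** *Let each coordinate of $x\in\mathbb R^k$ be a quadrilinear form, with deterministic coefficients, in the diagonals of four independent gates. Then*

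$$\mathbb E|x|^4\ge\Big(1+\frac2k\Big)(\mathbb E|x|^2)^2,\qquad \mathbb E|x|^6\le10^{12}(\mathbb E|x|^2)^3 .$$

*Proof.* For independent symmetric variables $\zeta_j$ of variance $1$ and fourth moment $w$,

$$\mathbb E\Big(\sum_jc_j\zeta_j\Big)^4=3\Big(\sum_jc_j^2\Big)^2+(w-3)\sum_jc_j^4. \tag{4}$$

Let $P$ be a scalar quadrilinear form of variance $v$. Let $P_0$ be the same form evaluated at independent signs; it also has variance $v$. Let $c_{\ell j}$ be the coefficient in $P_0$ of the $j$th sign of layer $\ell$. It is a trilinear form in the other layers. Put $I_\ell=\sum_j\mathbb Ec_{\ell j}^4$. By (4) with $w=1$ and Jensen's inequality,

$$\mathbb EP_0^4\ge3v^2-2I_\ell\qquad(\ell=1,2,3,4).$$

The average of these four inequalities is $\mathbb EP_0^4\ge3v^2-\frac12\sum_\ell I_\ell$.

Now replace the signs by copies of $\xi$, one layer at a time. By (4), each replacement increases the fourth moment of a multilinear form by half the sum of the fourth moments of that layer's coefficients. In particular, earlier replacements can only have increased the fourth moments of these coefficients. Therefore

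$$\mathbb EP^4\ge\mathbb EP_0^4+\tfrac12\sum_\ell I_\ell\ge3v^2 .$$

For the vector statement, let $\Sigma=\mathbb Exx^\top$ and let $g\sim\mathcal N(0,I_k)$ be independent of $x$. Applying the scalar case conditionally on $g$,

$$\mathbb E|x|^4=\tfrac13\mathbb E\langle g,x\rangle^4\ge\mathbb E(g^\top\Sigma g)^2=(\operatorname{tr}\Sigma)^2+2\operatorname{tr}\Sigma^2\ge\Big(1+\frac2k\Big)(\operatorname{tr}\Sigma)^2 .$$

Finally, $|\xi|\le\sqrt2$ and the inequalities of Khintchine and Minkowski give $\|\sum_jc_j\xi_j\|_{L^6}^2\le10\sum_j\|c_j\|_{L^6}^2$ whenever $(c_j)$ is independent of $(\xi_j)$. Four applications give $\|P\|_{L^6}^2\le10^4v$. Summing over coordinates gives $\||x|^2\|_{L^3}\le10^4\,\mathbb E|x|^2$. ∎

The next two lemmas convert kurtosis into a loss of gain. In both, $k$ and $\theta\in(0,1/k)$ are fixed. We put $c=\theta(1-\theta)/4$, and $C$ denotes constants that depend only on $k$ and $\theta$.

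**Lemma 3 (Cost of one gate).** *Let $Q$ be a frame with rows $q_j$, and let $y\in\mathbb R^N$ satisfy $0\le y_j\le|q_j|^2$. Then*

$$\mathbb ED(\Xi Q)^\theta\le1-c|y|^2+C|y|^3 .$$

*Proof.* The function $D(\Xi Q)=\det(I+\sum_j\eta_jq_jq_j^\top)$ is nonnegative on $[-1,1]^N$ and affine in each $\eta_j$. Its $\theta$th power is therefore concave in each $\eta_j$. Since $\mathbb E\eta_j=0$, multiplying $\eta_j$ by a constant in $[0,1]$ cannot decrease the expectation. It thus suffices to bound $\mathbb E\det(I+\Delta)^\theta$, where

$$\Delta=\sum_{j:\,q_j\ne0}\eta_jy_j\frac{q_jq_j^\top}{|q_j|^2}.$$

We have $\|\Delta\|\le1$ and

$$\det(I+\Delta)^\theta\le1+\theta\operatorname{tr}\Delta+\frac{\theta^2}2(\operatorname{tr}\Delta)^2-\frac\theta2\operatorname{tr}\Delta^2+C\|\Delta\|_F^3 .$$

This is Taylor's theorem when $\|\Delta\|\le1/2$, and it holds otherwise by enlarging $C$. Now use $\mathbb E\Delta=0$, $\mathbb E(\operatorname{tr}\Delta)^2=\mathbb E\operatorname{tr}\Delta^2=|y|^2/2$, and $\mathbb E\|\Delta\|_F^4\le3|y|^4$. ∎

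**Lemma 4 (Cost of the fifth gate).** *Let $X=U_4\Xi_4\cdots U_1\Xi_1X_0$, where $X_0\in\mathbb R^{N\times k}$ and the $U_\ell$ are deterministic and the $U_\ell$ have unit columns. Put $a=D(X_0)^\theta$, $a'=\mathbb ED(X)^\theta$ and $a''=\mathbb ED(\Xi X)^\theta$. Then*

$$(a'-a'')+CN^{-1/4}(a-a')\ge(1-CN^{-1/4})\,\frac{c\,k(k+2)}N\,a .$$

*Proof.* The left side is nonnegative by (3), so we may assume that $N$ is large and $a>0$. Multiplying $X_0$ on the right by an invertible matrix, we may assume that $X_0^\top X_0=I$. Let $A=X^\top X$ and $\delta=1-a'$, and let $x_j$ be the rows of $X$. By (3), $\mathbb EA=I$.

Put $\tau=N^{-3/4}$ and define the truncated square

$$\psi(p)=\max_{0\le w\le\tau}(2wp-w^2),\qquad p\ge0 .$$

It is $2\tau$-Lipschitz, and $0\le\psi(p)\le\min(p^2,2\tau p)$.

*Step 1: the cost given $X$.* If $A$ is invertible, let $p_j=x_j^\top A^{-1}x_j$ and $\Psi=\sum_j\psi(p_j)$. Otherwise let $\Psi=0$. Since $\sum_jp_j=k$, we have $\Psi\le2k\tau$. Lemma 3 with $Q=XA^{-1/2}$ and $y_j=\sqrt{\psi(p_j)}$ gives

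$$a'-a''\ge c(1-C\sqrt\tau)\,\mathbb E\big[(\det A)^\theta\Psi\big]. \tag{5}$$

*Step 2: removing the normalization.* We claim that

$$(\det A)^\theta\Psi\ge\sum_j\psi(|x_j|^2)-C\tau\|A-I\|. \tag{6}$$

If $\|A-I\|\le1/2$, then $\sum_j\big|p_j-|x_j|^2\big|\le3k\|A-I\|$ and $|(\det A)^\theta-1|\le C\|A-I\|$, which imply (6). Otherwise,

$$\sum_j\psi(|x_j|^2)\le2\tau\operatorname{tr}A\le6k\tau\|A-I\|,$$

so the right side of (6) is nonpositive for $C\ge6k$.

*Step 3: the size of $A-I$.* Because $k\theta<1$, the function

$$f(\lambda)=1+\theta\sum_i(\lambda_i-1)-\prod_i\lambda_i^\theta$$

is convex on $[0,\infty)^k$. At the all-ones vector $\mathbf 1$ it vanishes together with its gradient, and its Hessian $\theta I-\theta^2\mathbf 1\mathbf 1^\top$ is positive definite. Hence $\min(|\lambda-\mathbf 1|^2,|\lambda-\mathbf 1|)\le Cf(\lambda)$. Evaluated at the eigenvalues of $A$, the function $f$ has mean $\delta\le1$. It follows that

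$$\mathbb E\|A-I\|\le C\sqrt\delta. \tag{7}$$

*Step 4: using the kurtosis.* Let $m_j=\mathbb E|x_j|^2$, $\alpha=k/N$ and $\kappa=1+2/k$. If $m_j>0$, put $Y_j=|x_j|^2/m_j$ and $\beta_j=\alpha\kappa/\mathbb EY_j^2$. Lemma 2 gives $\beta_j\le\alpha$ and $\mathbb EY_j^3\le C$.

In the definition of $\psi$, choose $w=\min(\beta_jY_j,\tau)$. This satisfies $\beta_jY_j-\beta_j^2Y_j^2/\tau\le w\le\beta_jY_j$, so

$$\mathbb E\psi(|x_j|^2)\ge(2m_j\beta_j-\beta_j^2)\,\mathbb EY_j^2-\frac{2m_j\beta_j^2}\tau\,\mathbb EY_j^3\ge2m_j\alpha\kappa-\alpha^2\kappa-\frac{Cm_j\alpha^2}\tau .$$

The final bound also holds when $m_j=0$. Since $\sum_jm_j=k$,

$$\sum_j\mathbb E\psi(|x_j|^2)\ge\frac{k(k+2)}N-CN^{-5/4}. \tag{8}$$

Combine (5)–(8), using $\sqrt\tau\le N^{-1/4}$ and $2\tau\sqrt\delta\le N^{-5/4}+N^{-1/4}\delta$. ∎

The constants above depend on $k$, so large $k$ needs a separate estimate. For $\theta\in[0,1)$ and $\alpha\in(0,1]$, define

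$$\gamma_\theta(\alpha)=\frac\alpha2\int_0^{1-\theta}\frac{dv}{1-\alpha v+\sqrt{1-\alpha(2-\alpha)v}} .$$

Substituting $y=\sqrt{1-\alpha(2-\alpha)v}$ gives

$$\alpha\gamma_0(\alpha)=\int_{1-\alpha}^1\Big(\frac1{1+y}-\frac{1-\alpha}{1-\alpha+y}\Big)dy=(1-\alpha)\log(1-\alpha)-(2-\alpha)\log\Big(1-\frac\alpha2\Big)=\alpha\gamma(\alpha).$$

The denominator in the definition of $\gamma_\theta$ lies between $\sqrt{1-v}$ and $2$. Therefore

$$\gamma_\theta(\alpha)\ge\frac{(1-\theta)\alpha}4,\qquad\gamma_\theta(\alpha)\ge\gamma(\alpha)-\alpha\sqrt\theta\ge(1-4\sqrt\theta)\,\gamma(\alpha). \tag{9}$$

**Lemma 5 (Cost of one gate in any dimension).** *For all $k\le N$, all deterministic $X\in\mathbb R^{N\times k}$ and all $\theta\in(0,1)$,*

$$\mathbb ED(\Xi X)^\theta\le e^{-\theta k\gamma_\theta(k/N)}D(X)^\theta .$$

*Proof.* We may assume that $X$ is a frame, with rows $q_j$. For $t\in(0,1)$, let

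$$B_t=I+t\sum_j\eta_jq_jq_j^\top=\sum_j(1+t\eta_j)q_jq_j^\top .$$

Let $B_t^{(j)}$ be the same matrix with $\eta_j$ set to zero, and put

$$p_j=q_j^\top(B_t^{(j)})^{-1}q_j,\qquad R_j=\frac1{1+tp_j\eta_j}-1 .$$

The number $p_j$ does not depend on $\eta_j$. It lies in $[0,1]$ because $B_t^{(j)}\succeq q_jq_j^\top$. The rank-one update formulas give $\det B_t=(1+tp_j\eta_j)\det B_t^{(j)}$ and $q_j^\top B_t^{-1}q_j=p_j(1+R_j)$. Consequently,

$$t\frac d{dt}\log\det B_t=-\sum_jR_j,\qquad k=\operatorname{tr}(B_t^{-1}B_t)=\sum_j\big(p_j(1+R_j)-R_j\big). \tag{10}$$

Let $\mathbb E_t$ be expectation under the law of $\eta$ reweighted by $(\det B_t)^\theta$. Given the other coordinates, $\eta_j$ is reweighted by $(1+tp_j\eta_j)^\theta$. So the conditional mean of $R_j$ is $h_j=h_\theta(tp_j)$, where

$$1+h_\theta(r):=\frac{\mathbb E(1+r\eta)^{\theta-1}}{\mathbb E(1+r\eta)^\theta}\ge\frac1{\sqrt{1-(1-\theta)r^2}}\qquad(0\le r<1). \tag{11}$$

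This scalar inequality is proved in Appendix A. It is an equality when $\theta=0$.

Put $s=t\sqrt{1-\theta}$ and $F_s(h)=s^{-1}\sqrt{h(2+h)}-h$. The function $F_s$ is a concave increasing bijection of $[0,\infty)$. Inequality (11) gives $h_j\ge0$ and $p_j(1+h_j)-h_j\le F_s(h_j)$.

Let $\alpha=k/N$ and $H(t)=N^{-1}\sum_j\mathbb E_th_j$. The second identity in (10) and Jensen's inequality give $\alpha\le F_s(H(t))$. Solving a quadratic equation,

$$H(t)\ge F_s^{-1}(\alpha)=\frac{\alpha^2s^2}{1-\alpha s^2+\sqrt{1-\alpha(2-\alpha)s^2}} .$$

The first identity in (10) gives $t\frac d{dt}\log\mathbb E(\det B_t)^\theta=-\theta NH(t)$. Integrating over $(0,1)$, with bounded convergence at the endpoints,

$$\log\mathbb ED(\Xi X)^\theta\le-\theta N\int_0^{\sqrt{1-\theta}}F_s^{-1}(\alpha)\frac{ds}s=-\theta k\gamma_\theta(\alpha).\qquad∎$$

Applying these estimates along the network proves our main result.

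**Theorem 1.** *Let the weights be oblivious and let $L\ge4$. Fix an input and a frame $V\in\mathbb R^{N\times k}$, and suppose that $m=\mathbb E\|JV\|_F^2/k$ is finite.*

*(a) For every $\theta\in(0,1)$,*

$$\mathbb EG^\theta\le m^\theta\exp\big(-\theta L\gamma_\theta(k/N)\big).$$

*(b) For every $\theta\in(0,1/k)$, there is $C=C(k,\theta)$ such that*

$$\mathbb EG^\theta\le m^\theta\exp\Big(-\theta(1-\theta)(1-CN^{-1/4})\frac{(k+2)(L-4)}{4N}\Big).$$

*(c) For every $\varepsilon\in(0,1)$, there is $N_0$, depending only on $\varepsilon$, such that for $N\ge N_0$ and $\theta=\varepsilon^2/64$,*

$$\mathbb EG^\theta\le m^\theta\exp\big(-\theta(1-\varepsilon)(L-4)\Gamma_{N,k}\big).$$

*The same statements hold with $J^\top$ in place of $J$ in the definitions of $G$ and $m$.*

Condition on the weights. Both $JV$ and $J^\top V$ then have the form in Lemma 1. Write $a_\ell=\mathbb ED(X_\ell)^\theta$, where the expectation is over the gates. This sequence is nonincreasing by (3).

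Suppose we show that $a_{L+1}\le e^{-kR}a_1$, with $R$ independent of the weights. Jensen's inequality and the arithmetic–geometric mean inequality then give

$$\mathbb E[G^\theta\mid W]\le a_{L+1}^{1/k}\le e^{-R}\big(\|X_1\|_F^2/k\big)^\theta .$$

By (3), the mean of $\|X_1\|_F^2/k$ over the weights is $m$. Hence $\mathbb EG^\theta\le m^\theta e^{-R}$, and it remains to find $R$.

*Proof of (a).* Lemma 5 and (3) give $a_{\ell+1}\le e^{-\theta k\gamma_\theta(k/N)}a_\ell$ for every $\ell$. ∎

*Proof of (b).* We may assume that $a_{L+1}>0$. Put $e_\ell=\log(a_\ell/a_{\ell+1})\ge0$. For $5\le\ell\le L$, apply Lemma 4 conditionally on $X_{\ell-4}$, take expectations, and use (3):

$$(a_\ell-a_{\ell+1})+CN^{-1/4}(a_{\ell-4}-a_\ell)\ge(1-CN^{-1/4})\frac{c\,k(k+2)}N\,a_{\ell-4}.$$

Divide by $a_{\ell-4}\ge a_\ell$ and use $1-x\le-\log x$. This gives

$$e_\ell+CN^{-1/4}(e_{\ell-4}+\dots+e_{\ell-1})\ge(1-CN^{-1/4})\frac{c\,k(k+2)}N .$$

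Summing over $\ell$,

$$(1+4CN^{-1/4})\log\frac{a_1}{a_{L+1}}\ge(1-CN^{-1/4})\frac{c\,k(k+2)(L-4)}N .$$

This is the required bound after enlarging $C$. ∎

*Proof of (c).* If $k>4/\varepsilon$, then (9) gives $\gamma_\theta(k/N)\ge(1-\varepsilon/2)\gamma(k/N)\ge(1-\varepsilon)\Gamma_{N,k}$, and (a) applies. The remaining values of $k$ are finitely many. Each satisfies $\theta<1/k$ and $\Gamma_{N,k}\sim(k+2)/(4N)$. Since $\theta<\varepsilon$, part (b) covers them for large $N$. ∎

The theorem bounds the ratio $G/m$, so rescaling the weights does not evade it. One can tune the scale to keep the typical gain near one, as Kogler et al. (2026) and Caesar (2026) do in other settings. Here the mean square must then grow exponentially with depth.

Nor does it help to choose the directions after seeing the network.

**Corollary 1.** *Consider an infinite sequence of layers with oblivious weights. Suppose that the Jacobian $J_L$ of the first $L$ layers satisfies $\mathbb E\|J_L\|_F^2\le e^{o(L)}$, and let $\sigma_1\ge\dots\ge\sigma_N$ be its singular values. Almost surely, for every $k\le N$,*

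$$\limsup_{L\to\infty}\frac1{kL}\sum_{i\le k}\log\sigma_i^2\le-\gamma(k/N).$$

*If $N\ge N_0(\varepsilon)$, the limit superior is also at most $-(1-\varepsilon)\Gamma_{N,k}$.*

*Proof.* The product $\sigma_1^2\cdots\sigma_k^2$ is at most the sum of the principal $k\times k$ minors of $J_L^\top J_L$. Each minor equals $G^k$ for a coordinate frame. Apply Theorem 1, Markov's inequality and Borel–Cantelli to these finitely many frames. For the first claim, let $\theta\to0$ in (a). ∎

## 3 Matching the bound with orthogonal weights

Take $W_\ell=\sqrt2\,O_\ell$, where the $O_\ell$ are independent Haar orthogonal matrices, independent of the phases. Since $O_\ell$ is orthogonal and $\mathbb E\Xi_\ell^2=I$, the identities (1) still hold between any two layers at every input.

**Theorem 2.** *These weights have a rate $\Gamma^{\rm orth}_{N,k}$, and the Gaussian weights of KCL26 have a rate $\Gamma^{\rm Gauss}_{N,k}$. As $N\to\infty$,*

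$$\max_{k\le N}\Big|\frac{\Gamma^{\rm orth}_{N,k}}{\Gamma_{N,k}}-1\Big|\to0,\qquad\max_{k\le N}\frac{\Gamma^{\rm Gauss}_{N,k}}{\Gamma_{N,k}}\le3+o(1).$$

*For fixed $k$, $\Gamma^{\rm Gauss}_{N,k}\sim(3k+4)/(4N)$.*

Each $O_\ell$ sends a frame of the current tangent space to a Haar frame independent of the past. So $\log G$ is a sum of $L$ independent copies of $k^{-1}\log D(\Xi Q)$, where $Q$ is a Haar frame. This variable is integrable, and

$$\Gamma^{\rm orth}_{N,k}=-k^{-1}\,\mathbb E\log D(\Xi Q).$$

Corollary 1 gives $\Gamma^{\rm orth}_{N,k}\ge(1-o(1))\Gamma_{N,k}$ uniformly in $k$. For the remaining bounds, we may pass to a subsequence along which $k/N\to\alpha\in[0,1]$.

*Proof for orthogonal weights when $\alpha=0$.* Let $\Delta=\sum_j\eta_jq_jq_j^\top$, so that $k\Gamma^{\rm orth}_{N,k}=\mathbb E[\operatorname{tr}\Delta-\log\det(I+\Delta)]$. Since $|q_j|^2$ has the $\operatorname{Beta}(k/2,(N-k)/2)$ law,

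$$\mathbb E\operatorname{tr}\Delta^2=\frac12\sum_j\mathbb E|q_j|^4=\frac{k(k+2)}{2(N+2)} .$$

Fix $\delta\in(0,1)$. On the event $\|\Delta\|\le\delta$,

$$\operatorname{tr}\Delta-\log\det(I+\Delta)\le\frac{\operatorname{tr}\Delta^2}{2(1-\delta)} .$$

For a fixed unit vector $u$, the variable $u^\top\Delta u$ has the law of $\sum_j\eta_jg_j^2/|g|^2$ with $g\sim\mathcal N(0,I_N)$. Bernstein's inequality and a $1/4$-net of size $9^k$ give $\Pr[\|\Delta\|>\delta]\le9^ke^{-c_\delta N}$ for large $N$, with $c_\delta>0$.

We always have $0\le\operatorname{tr}\Delta-\log\det(I+\Delta)\le k+k\sum_j|\log\xi_j^2|$, and the right side has second moment polynomial in $N$. Since $k=o(N)$, Cauchy–Schwarz shows that the event $\|\Delta\|>\delta$ contributes an exponentially small amount. Letting $\delta\to0$,

$$\Gamma^{\rm orth}_{N,k}\le(1+o(1))\frac{k+2}{4N}\le(1+o(1))\Gamma_{N,k}.\qquad∎$$

*Proof for orthogonal weights when $\alpha>0$.* Use the notation of Lemma 5 with $\theta=0$, and average over $Q$ as well. Now (11) is an equality and the rows are exchangeable. So (10) gives

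$$\frac kN=\mathbb EF_t(h_1),\qquad\Gamma^{\rm orth}_{N,k}=\frac Nk\int_0^1\mathbb Eh_1\,\frac{dt}t,\qquad h_1=(1-t^2p_1^2)^{-1/2}-1 .$$

The passage to $t=1$ is justified by $tB_1\preceq B_t\preceq2I$.

We claim that $\operatorname{Var}p_1\to0$ for each fixed $t<1$. The variable $p_1$ is the $(1,1)$ entry of $Q(Q^\top\Omega Q)^{-1}Q^\top$, where

$$\Omega=\operatorname{diag}(1,1+t\eta_2,\dots,1+t\eta_N),\qquad(1-t)I\preceq\Omega\preceq2I .$$

It is therefore Lipschitz in $Q$ for the Frobenius norm and in $\eta$ for the maximum norm, with constants depending only on $t$.

Since $p_1$ depends on $Q$ only through its range, we may draw $Q$ from the columns of a Haar matrix in $SO(N)$. A function on $SO(N)$ that is $1$-Lipschitz for the Frobenius norm has variance $O(1/N)$ (Meckes, 2019, Theorem 5.17). Thus $\operatorname{Var}(p_1\mid\eta)\to0$ uniformly in $\eta$.

The conditional mean $\mathbb E[p_1\mid\eta]$ is a bounded symmetric function of $\eta_2,\dots,\eta_N$, Lipschitz for the maximum norm. The quantile function of $\eta$ is uniformly continuous. By Glivenko–Cantelli, the sorted sample is therefore within $o(1)$ of a deterministic vector in that norm, in probability. This proves the claim.

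It follows that $\mathbb Eh_1\to F_t^{-1}(\alpha)$. The integrand is dominated by the integrable function $((1-t^2)^{-1/2}-1)/t$. Hence $\Gamma^{\rm orth}_{N,k}\to\gamma_0(\alpha)=\gamma(\alpha)$, which is also the limit of $\Gamma_{N,k}$. ∎

*Proof for Gaussian weights.* An $N\times k$ matrix of independent $\mathcal N(0,1/N)$ entries is the product of a Haar frame and an independent $k\times k$ matrix. The squared determinant of the latter is distributed as $\prod_{i<k}(\chi^2_{N-i}/N)$. The increments of $\log G$ are again independent, and

$$\Gamma^{\rm Gauss}_{N,k}-\Gamma^{\rm orth}_{N,k}=-\frac1k\sum_{i=0}^{k-1}\mathbb E\log\frac{\chi^2_{N-i}}N .$$

Recall that $\mathbb E\log\chi_n^2=\log n-1/n+O(n^{-2})$. If $\alpha=0$, the difference is $(1+o(1))(k+1)/(2N)$, which is at most $(2+o(1))\Gamma_{N,k}$. If $\alpha>0$, it tends to $\alpha^{-1}\int_0^\alpha\log\frac1{1-a}\,da$. This is at most $2\gamma(\alpha)$, because $(1-a/2)^2\ge1-a$. ∎

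## 4 Weights that adapt to the phases

A data-dependent initialization may inspect the earlier layers before choosing the next weight matrix. We call the weights **adaptive** if each $b_\ell$ is independent of $W_\ell$ and the earlier layers jointly, and

$$\mathbb E[W_\ell^\top W_\ell\mid W_1,b_1,\dots,W_{\ell-1},b_{\ell-1}]\preceq2I .$$

At one input and frame, such weights can remove the factor $1+2/k$, but nothing more.

**Theorem 3.** *Adaptive weights satisfy $\mathbb EG^\theta\le\exp(-\theta L\gamma_\theta(k/N))$ for all $N$, $k$, $L$ and $\theta\in(0,1)$. In particular, any rate they have is at least $\gamma(k/N)$.*

*Conversely, fix $k$. For any one input and frame, there are adaptive weights with rate $(1+o(1))k/(4N)$ as $N\to\infty$. They satisfy (1) between any two layers at every input.*

*Proof.* At every input, $\Xi_\ell$ is a gate independent of $W_\ell$ and the earlier layers. Let $Y_\ell=(\partial x_\ell/\partial x_0)V$. By Lemma 5 and Jensen's inequality,

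$$\mathbb ED(Y_\ell)^{\theta/k}\le e^{-\theta\gamma_\theta(k/N)}\,\mathbb ED\big(W_\ell Y_{\ell-1}/\sqrt2\big)^{\theta/k}\le e^{-\theta\gamma_\theta(k/N)}\,\mathbb ED(Y_{\ell-1})^{\theta/k}.$$

The second step uses that $\det^{\theta/k}$ is concave and monotone on positive semidefinite matrices. Iterating proves the bound, and letting $\theta\to0$ gives the claim about rates.

For the converse, the Schur–Horn theorem supplies a frame $Q_*$ whose rows all have squared norm $k/N$. At the chosen input, let $O_\ell$ be an orthogonal matrix that maps the range of $Y_{\ell-1}$ to that of $Q_*$. Put $W_\ell=\sqrt2\,\Pi_\ell O_\ell$, where $\Pi_\ell$ is a fresh uniform permutation matrix.

The increments of $\log G$ are independent copies of $k^{-1}\log D(\Xi Q_*)$. Repeat the case $\alpha=0$ of Theorem 2, now with $\mathbb E\operatorname{tr}\Delta^2=k^2/(2N)$. Hoeffding's inequality replaces Bernstein's, since $\sum_j\langle q_j,u\rangle^4\le k/N$. The rate is therefore at most $(1+o(1))k/(4N)$.

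Finally, let $J'$ be the Jacobian between two distinct layers at any input. Removing the last layer repeatedly gives $\mathbb EJ'^\top J'=I$. The last gate makes $\mathbb EJ'J'^\top$ diagonal, and the last permutation makes its diagonal constant. Its trace is $N$, so it equals $I$. ∎

## 5 Conclusion

With independent uniform phases, no oblivious weights keep both average and typical gradients stable at large depth. In wide networks, the smallest possible gap is asymptotically $3/(4N)$ per layer for one direction and $\Gamma_{N,k}$ for $k$ directions. Replacing the Gaussian weights of KCL26 by Haar orthogonal weights keeps their exact Jacobian identities and attains all of these optima at once.

Our optimality statements hold to leading order in the width. At a fixed small width, we prove the explicit lower bound $\gamma(k/N)$ on the rate but do not identify the best weights. We also make no claim about correlated phases or about the network after training begins.

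## Appendix A. Supplement to §2

We prove inequality (11). Let

$$\mu_\nu(r)=\mathbb E(1+r\cos\phi)^\nu,\qquad\rho=\frac{\mu_\theta}{\mu_{\theta-1}},\qquad g(r)=\frac{1-\rho^2}{r^2}.$$

The inequality says that $g\ge1-\theta$ on $(0,1)$. When $\theta=0$, equality holds because $\mu_{-1}=(1-r^2)^{-1/2}$.

Let $\theta\in(0,1)$. The expansion $\mu_\nu=1+\nu(\nu-1)r^2/4+O(r^4)$ gives $g(0+)=1-\theta$. Differentiating under the expectation gives $r\mu_\nu'=\nu(\mu_\nu-\mu_{\nu-1})$. Integrating the $\phi$-derivative of $\sin\phi\,(1+r\cos\phi)^{\theta-1}$ over a period gives the Legendre recurrence

$$(1-\theta)(1-r^2)\mu_{\theta-2}=\theta\mu_\theta+(1-2\theta)\mu_{\theta-1}.$$

In particular, $\theta\rho+1-2\theta>0$. These identities yield

$$\frac{r\rho'}\rho=1-\frac\theta\rho-\frac{\theta\rho+1-2\theta}{1-r^2},\qquad\frac{r^3g'}2=\theta\rho-1+\frac{\rho^2(\theta\rho+1-2\theta)}{1-r^2}.$$

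Wherever $g<1-\theta$, we have $\rho^2-\theta>(1-\theta)(1-r^2)>0$. At such a point,

$$\frac{r^3g'}2>\theta\rho-1+\frac{(1-\theta)\rho^2(\theta\rho+1-2\theta)}{\rho^2-\theta}=\frac{\theta(1-\rho)^2\big(1+(2-\theta)\rho\big)}{\rho^2-\theta}\ge0 .$$

So $g$ starts at $1-\theta$ and is strictly increasing wherever it lies below that value. It therefore never falls below $1-\theta$. ∎
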